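# How Much Data Does Stable Policy Selection Save? Sharp Comparisons with Data Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe noisy policy learning (SNPL) prunes a policy class with a $\gamma/\sqrt n$-differentially private rule, then certifies the survivors on the same $n$ observations. Its purpose is to avoid paying for a separate learning split. We determine how large a split such a rule can replace, for $\gamma\le1$. For the finite-sample pruning step of SNPL, with noise calibrated to sensitivity, a sample fraction of order $\gamma^2\log(2s)$ reproduces the output law to any fixed accuracy. Here $s$ is the number of guardrails; the number of policies plays no role. For all rules that read a fixed vector of bounded averages and are private by a sensitivity bound, the answer as $n\to\infty$ is governed by the Gaussian width $\omega$ of those averages. A fraction of order $\gamma^2\omega^2$ always suffices. When the averages are efficient estimators and $\omega$ is large, some rule needs a fraction of order $\min(1,\gamma^2\omega^2)$. This lower bound holds for every covariance structure, and for many uncorrelated estimates we obtain the sharp constant. Finally, splitting $2n$ observations reproduces any stable procedure to within $\gamma/2$ in total variation. We construct trials that approach this factor of two: a stable procedure succeeds with $n$ observations, while every holdout method with Bonferroni-corrected tests needs nearly $2n$.

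**Keywords:** Safe Policy Learning, Algorithmic Stability, Data Splitting, Minimax Lower Bounds, Generic Chaining

## 1 Introduction

An experimenter who recommends a new policy often has to show that it harms none of several guardrail outcomes. If the policy was chosen from the data, the usual remedy is to learn on one part of the sample and test on the other. This is costly when effects are small.

Cho, Pop, Evnine and Kallus [1] propose SNPL as an alternative. It shortlists policies with an $\epsilon$-stable (differentially private) rule and tests the shortlist on the same data at a slightly reduced level. The choice $\epsilon=\gamma/\sqrt n$, with $\gamma$ small, keeps the reduction mild. The method is intended for large policy classes, and its advantage over splitting is supported by experiments.

A rule this stable is very noisy, so it might learn no more than a small split would. If so, neither a better rule nor a sharper correction could save much data. We therefore ask for the smallest fraction $\rho$ such that $\rho n$ observations can imitate the rule.

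We give three results. First, SNPL's finite-sample pruning can be imitated from a fraction of order $\gamma^2\log(2s)$, however large the policy class is (Theorem 1). Second, for rules based on a given vector of efficient estimates of large Gaussian width $\omega$, the worst-case fraction as $n\to\infty$ has order $\min(1,\gamma^2\omega^2)$ (Theorem 2). The lower bound, valid for every covariance matrix, is our main technical result. Third, there are trials in which stability saves almost half the data relative to Bonferroni-corrected holdout methods (Theorem 3). In one of them a stable rule succeeds and SNPL's pruning fails.

**Outline.** Section 2 reviews related work, and Section 3 formalizes imitation by a split. Section 4 treats SNPL, and Section 5 treats general rules. Section 6 gives the factor-of-two examples. All proofs are in Appendix A.

## 2 Related Work

**Stability and Post-Selection Inference.** The correction in [1] comes from the max-information bound of Dwork et al. [2], which has since been extended [3] and sharpened [4]. These results concern validity after selection. Our upper bounds concern what the selection learns, and apply whichever correction is used. The closest work is by Zrnic and Jordan [5, Section 5.1]. For a related notion of stability, they compute the split fraction that gives the same interval width, and compare the quality of the two selections empirically. Our proof of Theorem 1 uses their idea of comparing a stable rule with an oracle that knows the population values.

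**Sample Amplification.** Axelrod et al. [6] study when a sample can be enlarged so that no test notices. For a $d$-dimensional Gaussian mean, only a fraction of order $1/\sqrt d$ can be added. We need to fool only one given stable rule, and the answer depends on the width instead of the dimension.

**Functional Estimation and Coding.** Koltchinskii and Zhilova [7], building on work of Nemirovski, bound the risk of estimating smooth functionals of a Gaussian mean in any Banach space. They prove a matching lower bound for isotropic Euclidean noise and leave the general case open. Our construction gives the Lipschitz case for every finite-dimensional norm, with unrestricted mean (Corollary 1). It borrows the design of Wyner's wiretap codes [8], soft covering for superposition codes [9], and Talagrand's partitions [10]. Section 6 also uses Ingster's sparse mixtures [11] and Berger's intersection–union test [12].

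## 3 Problem Setup and Preliminaries

We observe i.i.d. triples $O_i=(X_i,A_i,Y_i)$ from a law $P$ in a model $\mathcal P$ with known propensities. There is a finite class $\Pi$ of candidate policies, a baseline $\pi_0$, and $s$ guardrails. The margin of $\pi$ on guardrail $j$ is $D_j(\pi)=V_j(\pi)-(1+w_j)V_j(\pi_0)$, where $V_j$ is the policy value and $w_j\in[-1,0]$. A policy is *unsafe* if one of its margins is negative. An algorithm is *$\alpha$-safe* if it returns an unsafe policy with probability at most $\alpha$ under every $P\in\mathcal P$.

Let $W=(W_1,\dots,W_d)$ be fixed functions of one observation, each taking values in an interval of length 2. Write $\bar W_m$ for the average over $m$ observations. In the main case $d=s|\Pi|$, and $W_{\pi j}$ is a rescaled score for $D_j(\pi)$, either inverse-propensity weighted or doubly robust with a fixed regression function.

A selection with finitely many outputs is *$\epsilon$-stable* if replacing one observation changes each output probability by a factor of at most $e^\epsilon$. Throughout,
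$$\epsilon=\gamma/\sqrt n,\qquad 0<\gamma\le1,\qquad m=\lceil\rho n\rceil,\qquad 0<\rho\le 1.$$

### 3.1 Problem Statement

A *stable procedure* makes an $\epsilon$-stable selection, then returns a policy computed from that selection and the same $n$ observations. A *learner* is any randomized function of $m$ observations. The next lemma reduces the comparison with splitting to a question about selection alone.

**Lemma 1 (Imitating the Selection Suffices).** *Suppose that under $P$ a learner's output is within $\delta$, in total variation, of the selection of a stable procedure. Run the learner on $m$ observations and the procedure's final step on $n$ others. The returned policy is then within $\delta+\gamma/2$, in total variation, of the one returned by the stable procedure.*

The split version thus matches the detection rate and the error probability to within $\delta+\gamma/2$. Taking the selection itself as the learner shows that $2n$ observations always suffice, with $\delta=0$.

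**Definition 1 (Splitting Gap).** A *$\gamma$-rule* is a kernel $q$ from $\mathbb R^d$ to a finite set such that
$$q(y\mid v)\le \exp\!\big(\tfrac12\gamma\sqrt n\,\|v-v'\|_\infty\big)\,q(y\mid v')\quad\text{for all }y,v,v'.$$
The *splitting gap* is
$$\mathrm{Gap}_n(\gamma,\rho)=\sup_q\ \inf_{\text{learners }\mathcal L}\ \sup_{P\in\mathcal P}\ \mathrm{TV}\big(\mathbb E_P\,q(\cdot\mid\bar W_n),\ \mathrm{law}_P\,\mathcal L(O_1,\dots,O_m)\big).$$

One observation moves $\bar W_n$ by at most $2/n$, so a $\gamma$-rule applied to $\bar W_n$ is $\epsilon$-stable. This is the standard argument by sensitivity. The learner may depend on $q$ and sees the raw observations.

## 4 Sparse Vector Pruning and a Small Split

The finite-sample version of SNPL gives each policy a score of the form
$$S_\pi=\min_{j\le s}\big\{\bar W_{\pi j}-b\,\hat\sigma_{\pi j}-b'_j\big\},\tag{1}$$
where $\hat\sigma_{\pi j}$ is the empirical standard deviation and $b\ge0$, $b'_j$ are constants. It then applies the sparse vector technique. It draws a threshold from $\mathrm{Lap}(2B\eta/\epsilon)$, adds independent $\mathrm{Lap}(4B\eta/\epsilon)$ noise to each score, and keeps the first $\eta$ policies that exceed the threshold.

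**Theorem 1 (No Dependence on the Policy Class).** *Let $B\ge\frac2n(1+b\sqrt n)$, the sensitivity bound for (1). Let $q(\cdot\mid S)$ be the sparse vector technique, or any rule for which every $\log q(y\mid S)$ is concave and $(\epsilon/B)$-Lipschitz in $\|S\|_\infty$. Run this rule on $n$ observations and on $m$ observations, with the same constants. For every $n$, $P$ and $\Pi$, the two output laws differ in total variation by at most*
$$2\gamma\sqrt{\log(2s)/\rho}.$$

The theorem also covers the exponential mechanism. The constant $B_{\rm finite}$ of [1] meets its condition whenever $\eta s\le2(3/\alpha')^5$, where $\alpha'$ is the corrected level. We do not treat the cross-fitted version of SNPL.

When $\gamma^2\log(2s)$ is small, reusing the data therefore saves little. This is consistent with the experiments in [1]. Their splitting baselines forward a single policy, whereas our split forwards the same kind of shortlist as SNPL.

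## 5 The Limits of General Stable Rules

Rules that are not log-concave can learn more. Define the *Gaussian width*
$$\omega(P)=\mathbb E\|G\|_\infty,\quad G\sim N(0,\mathrm{Cov}_PW),\qquad \omega(\mathcal P)=\sup_{P\in\mathcal P}\omega(P).$$
We always have $\omega(\mathcal P)\le\sqrt{2\log 2d}$, and the width is much smaller when the policies are strongly correlated.

Call $W$ *efficient at $P$* if $\mathcal P$ contains $(1+\langle h,W-\mathbb E_PW\rangle)P$ for all $h$ near zero. In the nonparametric model of [1], doubly robust scores with the true regression function are efficient, because these tilts preserve the propensities.

**Theorem 2 (Width Determines the Gap).** *Fix $W$, $\gamma$ and $\rho<1$, and let $n\to\infty$.*

*(a) Running the rule itself on $\bar W_m$ gives*
$$\limsup_n\mathrm{Gap}_n\le1-\exp\!\big(-\tfrac14\gamma(\rho^{-1/2}-1)\,\omega(\mathcal P)\big).$$

*(b) For each $\rho_0<1$ there are $c,C>0$, depending only on $\rho_0$, with the following property. If $\rho\le\rho_0$ and $W$ is efficient at $P$, then*
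$$\liminf_n\mathrm{Gap}_n\ge1-\exp\!\big(-c\gamma\,\omega(P)/\sqrt\rho\big)-Ce^{-c\,\omega(P)^2}.$$

*(c) If $W$ is efficient at some $P$ with $\mathrm{Cov}_PW=I_d$, then*
$$\liminf_n\mathrm{Gap}_n\ge1-\exp\!\big(-\tfrac14\gamma(\rho^{-1/2}-1)\sqrt{2\log d}\big)-o_d(1),$$
*where $o_d(1)\to0$ as $d\to\infty$ with $\rho$ fixed, uniformly in $\gamma$.*

Restricting $\mathcal P$ to a small total variation neighborhood of $P$ makes $\omega(\mathcal P)$ arbitrarily close to $\omega(P)$. Parts (a) and (b) then show that, for a fixed tolerance and large $\omega$, the required fraction has order $\min(1,\gamma^2\omega^2)$. Part (c) shows that the constant in (a) cannot be improved.

The lower bounds rest on signals that are far apart in the full sample but indistinguishable in the split.

**Definition 2 (Code).** Let $G\sim N(0,\Sigma)$. A *$(K,g,\delta)$-code* for $(\Sigma,\rho)$ consists of priors $\nu_k$ on the range of $\Sigma$ and sets $E_k\subset\mathbb R^d$, for $k\in\mathbb Z_K$, such that:

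1. the sets $E_k$ are at pairwise $\ell_\infty$-distance at least $2g$;
2. $\Pr(\theta+G\in E_k)\ge1-\delta$ when $\theta\sim\nu_k$;
3. the laws of $\theta+G/\sqrt\rho$ under any two of the priors are within $\delta$ in total variation.

**Lemma 2 (Codes Give Lower Bounds).** *If $W$ is efficient at $P$ and $(\mathrm{Cov}_PW,\rho)$ has a $(K,g,\delta)$-code with $K\ge2$, then*
$$\liminf_n\mathrm{Gap}_n\ge1-e^{-\gamma g/4}-1/K-2\delta.$$

**Lemma 3 (Codes for Every Covariance).** *For each $\rho_0<1$ there are $c,\omega_0>0$ such that the following holds. If $\rho\le\rho_0$, $\max_i\Sigma_{ii}\le1$ and $\omega=\mathbb E\|G\|_\infty\ge\omega_0$, then $(\Sigma,\rho)$ has a $\big(\lceil e^{c\omega^2}\rceil,\ c\omega/\sqrt\rho,\ e^{-c\omega^2}\big)$-code.*

The difficulty is that the width can accumulate over many scales, so a random code at a single scale may capture only a small part of it. We sample codewords along an entire chaining tree, and choose its branching rate by a pigeonhole argument. For independent coordinates there is an explicit code, which counts positive estimates.

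**Lemma 4 (Counting Code).** *Fix $K\ge2$, $\rho<1$ and $0<\tau<1-\sqrt\rho$. Put $L=\sqrt{2\log d}$, $h=(1-\tau)L/\sqrt\rho$ and $g=h-L$. Let $E_k$ consist of the $z$ with $\min_i|z_i|\ge g$ whose number of positive entries is $k$ modulo $K$. Let $\nu_k$ be uniform on $E_k\cap\{\pm h\}^d$. As $d\to\infty$, this is a $(K,g,o(1))$-code for $(I_d,\rho)$.*

Lemma 3 also shows that some Lipschitz functional of a Gaussian mean is as hard to estimate as the mean itself.

**Corollary 1 (Lipschitz Functionals).** *There is a universal $c>0$ such that, for every norm on $\mathbb R^d$ and every centered Gaussian vector $G$, some 1-Lipschitz function $f$ satisfies*
$$\inf_{\hat f}\sup_{\theta\in\mathbb R^d}\mathbb E|\hat f(\theta+G)-f(\theta)|\ge c\,\mathbb E\|G\|.$$

## 6 Trials in Which Stability Halves the Sample

The selections in Theorem 2 are hard to imitate, but they need not be useful. We now show that the saving can occur in safe policy learning itself.

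**Trial and Policies.** A *sign trial* has $X\in\{\pm1\}^M$, a treatment $A\in\{\pm1\}$ with propensity $1/2$, and binary outcomes $Y_1,\dots,Y_s$. The model $\mathcal P$ contains all such laws. The baseline tosses a fair coin, the candidates are $\pi_k(X)=X_k$, and all $w_j$ are zero.

The scores $W_{kj}=(2Y_j-1)AX_k$ have mean $2D_j(\pi_k)$. Under the uniform law $P_0$ they are efficient and have identity covariance. The law $P_\theta=(1+\langle\theta,W\rangle/\sqrt n)P_0$ has margins $\theta_{kj}/(2\sqrt n)$.

**Baseline Approaches.** A *holdout method* has fixed sample sizes $n_1,n_2$. From the first $n_1$ observations it chooses levels $a_k\ge0$ with $\sum_ka_k\le\alpha$. It also chooses, for each $k$, a test of "$\pi_k$ is unsafe" that has level $a_k$ over $\mathcal P$. It runs these tests on the other $n_2$ observations, and returns either the baseline or a policy whose test rejects. This covers splitting as in [13], splitting with a Bonferroni-corrected shortlist, and every weighted Bonferroni method ($n_1=0$).

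A method *succeeds* if it returns a safe policy other than the baseline. Let $z_\alpha$ be the upper $\alpha$-quantile of the standard normal distribution function $\Phi$.

**Theorem 3 (The Factor of Two Is Approached).** *Fix $\alpha,\rho,\zeta\in(0,1)$ and $t>0$. There are $K,\gamma_0,C_0$ such that the following holds whenever $\gamma\le\gamma_0$ and $\gamma^2\log J\ge C_0$. Consider either of the sign trials with*

- *(A) $K$ policies and $J+1$ guardrails, or*
- *(B) $K+J$ policies and one guardrail.*

*There is a finite set $\Theta$ such that, as $n\to\infty$:*

1. *A stable procedure that is $\alpha$-safe for every $n$ succeeds with probability at least $\Phi(t-z_\alpha)-\zeta-o(1)$ under every $P_\theta$ with $\theta\in\Theta$. Its selection is a $\gamma$-rule, which in trial (A) is the sparse vector technique.*
2. *Every holdout method with $n_1\le\lceil\rho n\rceil$ and $n_2\le n/\zeta$ succeeds with probability at most $\zeta+o(1)$ for some $\theta\in\Theta$.*
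3. *For fixed $r>0$, every holdout method with $n_2\le rn$ succeeds with probability at most $\Phi(t\sqrt r-z_\alpha)+o(1)$ for every $\theta\in\Theta$.*

**Discussion.** Take $\rho$ near 1 and $\zeta$ small. To match the stable procedure, a holdout method needs nearly $2n$ observations in total. Weighted Bonferroni fails even with $n/\zeta$ observations.

Trial (A) shows that the dependence on $s$ in Theorem 1 is real. Once $\gamma^2\log s$ is large, sparse vector pruning can be worth almost a whole second sample. The procedure used there differs from SNPL in its threshold offset and final test.

In trial (B) we have $s=1$. By Theorem 1 and Lemma 1, SNPL's pruning followed by Bonferroni tests is within $O(\gamma/\sqrt\rho)$ of a holdout method covered by part 2. For small $\gamma$ it therefore fails, while a rule with the same stability succeeds.

## 7 Conclusions

For small $\gamma$, the saving from stable selection is at most one extra sample of size $n$. For SNPL's finite-sample pruning it is controlled by the number of guardrails. For the best rule based on given efficient estimates it is controlled by their Gaussian width. Our extremal rules are designed for particular families of distributions, and we make no claim about their practical performance. We leave open the sharp constant for correlated estimates, and lower bounds in which $d$ grows with $n$.

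## References

[1] B. Cho, A.-R. Pop, A. Evnine, N. Kallus. SNPL: Simultaneous policy learning and evaluation for safe multi-objective policy improvement. arXiv:2503.12760, 2025.

[2] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.

[3] R. Rogers, A. Roth, A. Smith, O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. FOCS, 2016.

[4] C. Lampert, M. Cairney-Leeming, H. Zakerinia. From privacy to generalization: Linear max-information bounds for differentially private learning algorithms. arXiv:2605.26222, 2026.

[5] T. Zrnic, M. Jordan. Post-selection inference via algorithmic stability. arXiv:2011.09462.

[6] B. Axelrod, S. Garg, Y. Han, V. Sharan, G. Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315.

[7] V. Koltchinskii, M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. arXiv:1810.02767.

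[8] A. Wyner. The wire-tap channel. Bell Syst. Tech. J., 1975.

[9] P. Cuff. Distributed channel synthesis. IEEE Trans. Inf. Theory, 2013.

[10] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[11] Yu. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. Math. Methods Statist., 1997.

[12] R. Berger. Multiparameter hypothesis testing and acceptance sampling. Technometrics, 1982.

[13] P. Thomas, G. Theocharous, M. Ghavamzadeh. High confidence policy improvement. ICML, 2015.

[14] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[15] A. Prékopa. On logarithmic concave measures and functions. Acta Sci. Math. (Szeged), 1973.

[16] E. Nelson. The free Markoff field. J. Funct. Anal., 1973.

[17] B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann. Math. Statist., 1965.

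## A Proofs

We use the Efron–Stein, bounded differences and Gaussian concentration inequalities in their standard forms [14]. Let $F$ be the standard Laplace distribution function. Both $\log F$ and $\log(1-F)$ are 1-Lipschitz.

**Proof of Lemma 1.** Let $f$ be the probability of selecting $y$ given the data, and let $f'$ be its value after one observation is resampled. Stability gives $|f-f'|\le\frac\epsilon2(f+f')$, so $\mathbb E(f-f')^2\le\epsilon^2\mathbb Ef^2$. By Efron–Stein, $\mathrm{Var}f\le\frac{\gamma^2}2\mathbb Ef^2$. Since $\gamma\le1$, this implies $\mathbb E|f-\mathbb Ef|\le\gamma\,\mathbb Ef$.

Summing over $y$ shows that the joint law of selection and data is within $\gamma/2$ of the product of its marginals. Replacing the selection's marginal by the learner's costs $\delta$. The final step cannot increase total variation. ∎

**Proof of Theorem 1.** We first check the sparse vector technique. Each output corresponds to a convex set of scores and noises, and the noise density is log-concave. Marginals of log-concave functions are log-concave [15], so $q(y\mid S)$ is log-concave in $S$.

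If every score moves by at most $x$, raising the threshold by $x$ and each accepted policy's noise by $2x$ preserves the output. This changes the noise density by a factor of at most $e^{x\epsilon/B}$, which gives the Lipschitz property.

Now put $\lambda=\epsilon/B$ and $\beta=b\sqrt n$, so that $\lambda\le\gamma\sqrt n/(2(1+\beta))$. Let $S$ be the score vector from $m$ observations. Let $S^*$ be (1) evaluated at the population means and standard deviations.

A supergradient $u$ of $\log q(y\mid\cdot)$ at $S^*$ has $\|u\|_1\le\lambda$. The function $u\mapsto\mathbb Ee^{\langle u,S-S^*\rangle}$ is convex, so its maximum over this ball is at a vertex. Therefore
$$\mathbb E\,q(y\mid S)\le q(y\mid S^*)\,\mathbb Ee^{\langle u,S-S^*\rangle}\le q(y\mid S^*)\max_{\pi,\pm}\mathbb Ee^{\pm\lambda(S_\pi-S^*_\pi)}.$$

One observation changes $S_\pi$ by at most $2/m+2b/\sqrt m\le2(1+\beta)/m$. The bounded differences inequality gives
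$$\log\mathbb Ee^{\pm\lambda(S_\pi-\mathbb ES_\pi)}\le\gamma^2/(8\rho).$$
Standard deviations lie in $[0,1]$, so the sub-Gaussian maximal inequality gives $|\mathbb ES_\pi-S_\pi^*|\le\sqrt{2\log(2s)/m}+b$. With $x=\gamma\sqrt{\log(2s)/\rho}$, it follows that
$$\lambda|\mathbb ES_\pi-S^*_\pi|\le\frac\gamma2\cdot\frac{\sqrt{2\log(2s)/\rho}+\beta}{1+\beta}\le\frac x{\sqrt2}.$$

Hence $\mathbb E\,q(y\mid S)\le e^\kappa q(y\mid S^*)$ for all $y$, where $\kappa=x/\sqrt2+x^2/(8\log2)$. The output law is therefore within $1-e^{-\kappa}\le\kappa$ of $q(\cdot\mid S^*)$. The same bound holds with $n$ observations. Finally, $2\kappa\le2x$ for $x\le1$, and the claim is trivial for $x>1$. ∎

**Proof of Theorem 2(a).** Put $\lambda=\gamma\sqrt n/2$. For a set $I$ of outputs, let $\varphi(v)=q(I\mid v)$. Either $\varphi$ is constant, or $\log\varphi$ and $\log(1-\varphi)$ are both finite and $\lambda$-Lipschitz.

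In the second case $F^{-1}(\varphi)$ is $\lambda$-Lipschitz. Indeed, it equals $\log2\varphi$ where $\varphi\le1/2$ and $-\log2(1-\varphi)$ elsewhere, and a segment can be cut at a point where $\varphi=1/2$. Since $\sup_x[F(x+a)-F(x)]=1-e^{-a/2}$,
$$\mathrm{TV}\big(q(\cdot\mid v),q(\cdot\mid v')\big)\le1-e^{-\lambda\|v-v'\|_\infty/2}.\tag2$$

Take any sequence $P_n\in\mathcal P$ with means $\mu_n$, and pass to a subsequence along which the covariances converge to some $\Sigma$. Let $G\sim N(0,\Sigma)$, so that $\mathbb E\|G\|_\infty\le\omega(\mathcal P)$. By Lindeberg's theorem, $\sqrt n(\bar W_n-\mu_n)$ converges in law to $G$, and $\sqrt n(\bar W_m-\mu_n)$ to $G/\sqrt\rho$.

Second moments are bounded, so both limits hold in Wasserstein-1 distance. We can therefore couple the two averages so that
$$\limsup_n\sqrt n\,\mathbb E\|\bar W_n-\bar W_m\|_\infty\le(\rho^{-1/2}-1)\,\omega(\mathcal P).$$
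The coupling does not depend on $q$. Apply (2) and Jensen's inequality. ∎

**Proof of Lemma 2.** *Gaussian limit.* The map $\theta\mapsto N(\theta,\Sigma)$ is continuous in total variation on the range of $\Sigma$. We may therefore assume that the priors are finitely supported, at an arbitrarily small cost in $\delta$.

Put $\mu=\mathbb E_PW$. For $\theta=\Sigma h$, let $P_\theta=(1+\langle h,W-\mu\rangle/\sqrt n)P$, which lies in $\mathcal P$ for large $n$. Under $P_\theta$, the vector $Z=\sqrt n(\bar W_n-\mu)$ converges in law to $N(\theta,\Sigma)$.

With $Z'=\sqrt n(\bar W_m-\mu)$, a Taylor expansion gives
$$dP_\theta^m/dP^m=\exp\!\big(\rho\langle h,Z'\rangle-\tfrac\rho2h^\top\Sigma h+o_P(1)\big).$$
These ratios converge jointly in law to the likelihood ratios of $N(\theta,\Sigma/\rho)$ against $N(0,\Sigma/\rho)$, and they are bounded in $L^2(P^m)$. Hence the total variation distance between two finite mixtures of the $P_\theta^m$ converges to its Gaussian counterpart.

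*The rule.* Fix $1\le\ell<K$. Put $p=\ell/K$ and $I_k=\{k,\dots,k+\ell-1\}\subset\mathbb Z_K$. For each $z$, at most one $k$ has $R(z):=g-\mathrm{dist}(z,E_k)>0$. If there is such a $k$, output a uniform element of $I_k$ with probability
$$F\big(F^{-1}(p)+\gamma R(z)/2\big),\tag3$$
and a uniform element of its complement otherwise. If there is none, set $R(z)=0$ and output a uniform element of $\mathbb Z_K$. This agrees with (3) at $R=0$.

Each log-probability is $(\gamma/2)$-Lipschitz in $R$. Points near the same set satisfy $|R(z)-R(z')|\le\|z-z'\|_\infty$. All other pairs satisfy $R(z)+R(z')\le\|z-z'\|_\infty$, because the sets are $2g$ apart. Applied to $Z$, this is therefore a $\gamma$-rule.

*The bound.* Let $p^*=\frac12e^{-\gamma g/4}=F(-\gamma g/4)$ and $\ell=\lceil Kp^*\rceil$. On $E_k$, the probability (3) is at least $F(\gamma g/4)=1-p^*$. Under the $k$th mixture, the rule thus lands in $I_k$ with probability at least $1-p^*-\delta-o(1)$.

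A learner's output law under the $k$th mixture is within $\delta+o(1)$ of its law under the 0th. Averaged over $k$, it lands in $I_k$ with probability at most $p+\delta+o(1)$. Subtract, and use $p\le p^*+1/K$. ∎

**Proof of Lemma 3.** We need two published results.

**Lemma 5 (Majorizing Measures [10]).** *Let $T$ be a finite subset of Euclidean space and let $\xi$ be standard normal. There are successively finer partitions $\mathcal A_0,\mathcal A_1,\dots$ of $T$ with $|\mathcal A_l|\le2^{2^l}$ and*
$$\max_{t\in T}\sum_{l\ge0}2^{l/2}\,\mathrm{diam}\,A_l(t)\le C_1\,\mathbb E\max_{t\in T}\langle t,\xi\rangle.$$
*Here $A_l(t)$ is the cell containing $t$, and $C_1$ is universal.*

**Lemma 6 (Hypercontractivity [16]).** *For standard normal $\xi$, let $Uf(z)=\mathbb Ef((z+\xi)/\sqrt2)$. Then $\|Uf\|_p\le\|f\|_{(1+p)/2}$ under the standard Gaussian measure, for every $p>1$.*

Write $G=(\langle t_i,\xi\rangle)_{i\le d}$ with $|t_i|\le1$, and let $T=\{\pm t_i\}$. For nonempty $S\subset T$, put $\omega(S)=\mathbb E\max_{t\in S}\langle t,\xi\rangle$, so that $\omega(T)=\omega$. We build the code in the space of $\xi$ and map it to $\mathbb R^d$ by $z\mapsto(\langle t_i,z\rangle)_i$.

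Fix $u,v$ with
$$1/\sqrt2<u<v<r_0:=(1+\rho_0)^{-1/2}.$$
All constants below depend only on $\rho_0$, and $\omega$ is assumed large.

Let $b_0=2^{l_0}$ be the largest power of two not exceeding $\omega^2$, and set $\mathcal B_l=\mathcal A_{l_0+l}$. As $T$ is finite, the cells are singletons from some level $\bar l$ on. For an integer $b\ge1$, call a nonempty $S\subset T$ *$b$-thin* if it meets at most $2^{b2^l}$ cells of $\mathcal B_l$ for every $l\ge0$. The set $T$ is $b_0$-thin.

*Step 1: every $b$-thin set has $\omega(S)\le C_2\sqrt b$.* Choose a representative in $S$ for each cell that meets $S$. Write $t\in S$ as its level-0 representative plus the differences of successive representatives.

There are at most $2^{b2^l}$ distinct terms at level $l$. The level-0 term has length at most 1. For $l\ge1$, the level-$l$ term has length at most $\mathrm{diam}\,B_{l-1}(t)$.

For $y\ge2$, every level-$l$ term $e$ satisfies $\langle e,\xi\rangle\le y\sqrt{b2^l}\,|e|$, simultaneously for all $l$, outside an event of probability at most $\sum_l2^{b2^l}e^{-y^2b2^l/2}$. Integrating over $y$ and using Lemma 5,
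$$\omega(S)\le C\Big(\sqrt b+\max_t\sum_{l\ge1}\sqrt{b2^l}\,\mathrm{diam}\,B_{l-1}(t)\Big)\le C\sqrt b\,\Big(1+\frac{\sqrt2\,C_1\omega}{\sqrt{b_0}}\Big)\le C_2\sqrt b.$$

*Step 2: a rate at which the width drops.* Define $b_{i+1}=\lceil u^2b_i\rceil$, so that
$$u^{2i}b_0\le b_i\le u^{2i}b_0+(1-u^2)^{-1}.$$
Choose a constant integer $I\ge1$ with $C_2u^I\le v^I/2$. By Step 1, no $b_I$-thin set has width at least $v^I\omega$.

Take the largest $i<I$ for which some $b_i$-thin set $S$ has width at least $v^i\omega$. Such an $i$ exists, because $i=0$ qualifies. Put $a=v^i\omega$, $b=b_i$ and $b'=b_{i+1}$. Then:

- $S$ is $b$-thin and $\omega(S)\ge a$;
- every $b'$-thin set has width less than $va$;
- $a\ge v^I\omega$ and $b\ge u^{2I}\omega^2/2$.

*Step 3: a random thin set that the split cannot detect.* Let $x$ and $\xi$ be independent standard normal vectors. Let $t(x)$ maximize $\langle t,x\rangle$ over $S$, with ties broken in a fixed order. Put $N_l=2^{b2^l}$ and $M_l=2^{b'2^l}\ge N_l^{u^2}$.

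Build a forest with $M_l$ nodes at depth $l=0,\dots,\bar l$, in which each node at depth $l<\bar l$ has $M_l$ children. Label the roots with independent copies of the cell $B_0(t(x))$. Label each child at depth $l$ independently from the law of $B_l(t(x))$ given its parent's label.

The leaf labels form a $b'$-thin set $S'\subset S$. Let $\Lambda$ be the average, over leaves, of the law of $x$ given that $t(x)$ equals the leaf's label. Then $\mathbb E\Lambda$ is standard normal, and $t(x)\in S'$ holds $\Lambda$-almost surely.

Let $D$ be the density of $(x+\xi)/\sqrt2$ when $x\sim\Lambda$, relative to the standard Gaussian measure. We claim that
$$\mathbb E\|D-1\|_1\le C2^{-c'b}\tag4$$
for constants $C,c'>0$.

For a cell $B$ with $m_B=\Pr(t(x)\in B)>0$, put $f_B=U\mathbf 1\{t(\cdot)\in B\}/m_B$. This is the density of $x'=(x+\xi)/\sqrt2$ given $t(x)\in B$, and $D$ is the average of $f_B$ over the leaves.

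Choose $p\in(1,2)$ and $\beta$ with $p/2<\beta<u^2$, and let $\kappa=p(p-1)/2<1$. Lemma 6 gives $\|f_B\|_p^p\le m_B^{-\kappa}$. Hence, for standard normal $x$,
$$\mathbb E\big[f_{B_l(t(x))}(x')^{p-1}\big]=\sum_{B}m_B\|f_B\|_p^p\le\sum_Bm_B^{1-\kappa}\le N_l^\kappa,$$
where the sums run over at most $N_l$ cells. By Markov's inequality,
$$\chi:=\Pr\big(\exists l:\ f_{B_l(t(x))}(x')>N_l^\beta\big)\le\sum_lN_l^{-(p-1)(\beta-p/2)}.$$

For a leaf whose path has labels $B_0,\dots,B_{\bar l}$, define
$$Q(z)=f_{B_{\bar l}}(z)\,\mathbf 1\{f_{B_l}(z)\le N_l^\beta\text{ for all }l\}.$$
Let $\tilde D$ be the average of $Q$ over the leaves. Then $\mathbb E\|D-\tilde D\|_1=\|1-\mathbb E\tilde D\|_1=\chi$.

Since $\mathbb E[f_{B_{\bar l}}(z)\mid B_l]=f_{B_l}(z)$, we have $\mathbb E[Q(z)\mid B_l]\le N_l^\beta$ and $\mathbb EQ(z)\le1$. Leaves with different roots are independent. Two leaves whose last common ancestor has depth $l$ have product moment
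$$\mathbb E\big[\mathbb E[Q(z)\mid B_l]^2\big]\le N_l^\beta,$$
and such pairs form a fraction at most $1/M_l$ of all pairs. Thus $\mathrm{Var}\,\tilde D(z)\le\sum_lN_l^{\beta-u^2}$ for every $z$, and
$$\mathbb E\|D-1\|_1\le2\chi+\Big(\sum_lN_l^{\beta-u^2}\Big)^{1/2}.$$
This proves (4).

*Step 4: separation in the full sample.* Draw $K$ independent copies $(S_k,\Lambda_k)$ of $(S',\Lambda)$. Let $\nu_k$ be the law of $\theta=x/\sqrt\rho$ with $x\sim\Lambda_k$. Then $\theta+\xi/\sqrt\rho=(x+\xi)/\sqrt\rho$, so (4) controls property 3 of the code.

Put $r=(1+\rho)^{-1/2}\ge r_0$ and $\Delta=(r_0-v)a/3$, and define
$$H_k(z)=r\sqrt\rho\,\max_{t\in S_k}\langle t,z\rangle,$$
$$E_k=\{H_k\ge va+2\Delta,\ \ H_{k'}\le va+\Delta\text{ for all }k'\ne k\}.$$
Each $H_k$ is a $\sqrt\rho$-Lipschitz function of $(\langle t_i,z\rangle)_i$ in the sup-norm. The corresponding sets in $\mathbb R^d$ are therefore at least $\Delta/\sqrt\rho$ apart.

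Let $x\sim\Lambda_k$ and $Z=x/\sqrt\rho+\xi$. After averaging over the $k$th forest, $x$ is standard normal and independent of the other forests. The same is true of $r\sqrt\rho\,Z=rx+\sqrt{1-r^2}\,\xi$.

For $k'\ne k$ we have $\omega(S_{k'})<va$ by Step 2. Gaussian concentration then gives
$$\Pr(H_{k'}(Z)>va+\Delta)\le e^{-\Delta^2/2}.$$
Since $t(x)\in S_k$,
$$H_k(Z)\ge r\max_{t\in S}\langle t,x\rangle+\sqrt{1-r^2}\,\langle t(x),\xi\rangle.$$
The first term has mean at least $r_0a=va+3\Delta$. Given $x$, the second is centered normal with variance at most 1. Hence $\Pr(H_k(Z)<va+2\Delta)\le2e^{-\Delta^2/8}$.

Add the $K$ probabilities $\Pr(Z\notin E_k)$ and the $K$ distances $\|D_k-1\|_1$, all conditional on the forests. This sum has expectation at most
$$K(K+1)e^{-\Delta^2/8}+CK2^{-c'b}.$$
Both $\Delta^2$ and $b$ are at least a constant times $\omega^2$. For small $c$ and $K=\lceil e^{c\omega^2}\rceil$, the expectation is therefore at most $e^{-c\omega^2}$. Any realization that is no worse than average gives the code, with $g=\Delta/(2\sqrt\rho)$. Decrease $c$ if necessary so that $g\ge c\omega/\sqrt\rho$. ∎

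**Proof of Lemma 4.** Points of different sets $E_k$ have opposite signs in some coordinate, so they are at least $2g$ apart. If $\theta\in E_k\cap\{\pm h\}^d$ and $\|G\|_\infty\le L$, then $\theta+G\in E_k$. Moreover $\Pr(\|G\|_\infty\le L)\to1$.

For property 3, let $\theta$ be uniform on $\{\pm h\}^d$ and put $Z'=\theta+G/\sqrt\rho$. Given $Z'$, the signs of $\theta$ are independent, with log-odds $2\rho hZ'_i$. The events $|Z'_i|\le1/(\rho h)$ are independent, and each has probability $d^{-(1-\tau)^2-o(1)}$. Hence the number of signs with log-odds in $[-2,2]$ tends to infinity in probability.

Each such sign multiplies every nontrivial Fourier coefficient of the count modulo $K$ by a factor whose modulus is bounded away from 1. The posterior law of the count therefore tends to the uniform law in probability, and its prior law also tends to uniform. By Bayes' rule, conditioning on the count changes the law of $Z'$ by $o(1)$ in total variation. ∎

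**Proof of Theorem 2(b) and (c).** For (b), combine Lemmas 2 and 3. If $\omega(P)<\omega_0$, a large enough $C$ makes the bound trivial. For (c), combine Lemmas 2 and 4, and let $K\to\infty$ and $\tau\to0$ slowly with $d$. Then $g/[(\rho^{-1/2}-1)L]\to1$. Uniformity in $\gamma$ follows because $\sup_{x\ge0}|e^{-ax}-e^{-x}|\to0$ as $a\to1$. ∎

**Proof of Corollary 1.** Every norm is within a factor of 2 of the maximum absolute value of finitely many functionals from its dual ball. It therefore suffices to treat the sup-norm. The case $G=0$ is trivial. Otherwise rescale so that $G=\sqrt2\,G_0$, where the largest coordinate variance of $G_0$ is 1.

If $\mathbb E\|G_0\|_\infty$ is bounded by a universal constant, that coordinate already has minimax risk of order 1. Otherwise Lemma 3 gives a code for $G_0$ with $\rho=1/2$, $\delta\le1/6$ and $g\ge c\,\mathbb E\|G_0\|_\infty$. Let
$$f(\theta)=\mathbb E\min\{\mathrm{dist}(\theta+G_0,E_0),\,2g\}.$$
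This function is 1-Lipschitz and takes values in $[0,2g]$. Its mean is at most $2g\delta$ under $\nu_0$, and at least $2g(1-\delta)$ under $\nu_1$. The two laws of $\theta+G$ are within $\delta$. The two Bayes risks of any estimator therefore sum to at least $2g(1-\delta)-4g\delta\ge g$. ∎

**Proof of Theorem 3.** Put $L=\sqrt{2\log J}$. Both trials have $K$ *target* policies, indexed by $\mathbb Z_K$. Under hypothesis $k$, the entry of $\theta$ for the first guardrail is $t$ for target $k$ and $-1$ for the other targets. The remaining *auxiliary* entries are drawn from a prior $\nu_k$.

- In trial (A), fix $\tau>0$ with $\sqrt\rho\,(1+2\tau)<1$. All auxiliary entries equal $(1+\tau)L$, except that each policy other than $k$ has one independently and uniformly chosen entry equal to $-\tau L$.
- In trial (B), the $J$ other policies have entries drawn from the prior of Lemma 4, shifted by $-2h$. All of these entries are negative.

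Let $\Theta$ be the union of the supports. Under hypothesis $k$, target $k$ is the only safe candidate.

After adding $N(0,I/\rho)$ noise, the auxiliary laws for different $k$ are within $\delta$ of each other, where $\delta\to0$ as $J\to\infty$. In trial (B) this is Lemma 4.

In trial (A), two hypotheses differ in two rows, so it suffices to compare a row with a lowered entry to a row without one. Their likelihood ratio is
$$\mathcal R=\frac1J\sum_{j\le J}e^{\mu\xi_j-\mu^2/2},$$
with independent standard normal $\xi_j$, $\mu^2=2a\log J$ and $a=\rho(1+2\tau)^2<1$. Independent centered variables satisfy $\mathbb E|\sum_j U_j|^p\le2\sum_j\mathbb E|U_j|^p$ for $1\le p\le2$ [17]. For $1<p<\min(2,1/a)$, this gives
$$\mathbb E|\mathcal R-1|^p\le CJ^{(p-1)(ap-1)}\to0.$$

*Part 2.* Let $\theta^\circ$ be $\theta$ with the entry $t$ changed to $-1$. Under $P_{\theta^\circ}$, target $k$ is unsafe, so a holdout method returns it with probability at most $\mathbb Ea_k$.

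By the Gaussian limit in the proof of Lemma 2, the $K$ mixtures of the $P_{\theta^\circ}^{n_1}$ are within $\delta+o(1)$ of each other. Since $\sum_ka_k\le1$, the probability of returning target $k$ under $P_{\theta^\circ}$, averaged over $k$ and $\nu_k$, is at most $1/K+\delta+o(1)$.

Next, $\chi^2(P_\theta\|P_{\theta^\circ})=(1+o(1))(t+1)^2/n$, and there are at most $2n/\zeta$ observations in total. By Cauchy–Schwarz and Jensen, the average success probability under $P_\theta$ is at most
$$e^{(t+1)^2/\zeta}\sqrt{1/K+\delta}+o(1).$$
Choose $K$ so that the first term is at most $\zeta$ whenever $\delta\le1/K$. A large $C_0$ forces $J$ to be large, which ensures $\delta\le1/K$.

*Part 3.* Change the entry $t$ to $-x$, for some $x>0$. This makes target $k$ unsafe, so given the learning sample its test has level at most $\alpha$ at the new law. On $\lfloor rn\rfloor$ observations, the log-likelihood ratio between the two laws is asymptotically normal with variance $r(t+x)^2$. By the Neyman–Pearson lemma, the power is at most $\Phi((t+x)\sqrt r-z_\alpha)+o(1)$. Let $x\downarrow0$.

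*Part 1.* Select at most one policy, as described below. Return it if, for every guardrail $j$, the exact one-sided binomial test of $\mathbb EW_{kj}\le0$ rejects at level $\alpha'=\alpha-\gamma/2$. Otherwise return the baseline. A fixed unsafe policy passes with probability at most $\alpha'$, so Lemma 1 with $\rho=1$ shows that the procedure is $\alpha$-safe for every $n$.

As $n\to\infty$, the vector $Z=\sqrt n\,\bar W_n$ converges in law to $N(\theta,I)$, and the tests become $Z_{kj}>z_{\alpha'}$. Choose $\gamma_0<\alpha$ so that
$$\Phi(t-z_{\alpha-\gamma_0/2})\ge\Phi(t-z_\alpha)-\zeta/2.$$
It remains to show that target $k$ is selected and passes its auxiliary tests, with limiting probability tending to one as $C_0\to\infty$. Note that $L\ge\gamma L\ge\sqrt{2C_0}$.

In trial (A), use the sparse vector technique with $\eta=1$, $B=2/n$ and scores
$$S_{k'}=\min_j\bar W_{k'j}+\frac{\tau L}{2\sqrt n}.$$
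This is a $\gamma$-rule, and on the scale of $Z$ its Laplace noises have parameters $4/\gamma$ and $8/\gamma$. With probability tending to one, all of the following hold:

- every auxiliary coordinate of target $k$ in $Z$ is at least $\tau L$, which exceeds $z_{\alpha'}$;
- $\sqrt n\,S_k\ge\tau L/4$;
- $\sqrt n\,S_{k'}\le-\tau L/4$ for all $k'\neq k$, because of the lowered entry;
- all $K+1$ noises are smaller than $\tau L/8$ in absolute value on the scale of $Z$.

On this event target $k$ is selected and passes its auxiliary tests.

In trial (B) there are no auxiliary tests. Apply rule (3) with $\ell=1$ to the auxiliary coordinates of $Z$, shifted by $2h$. The shifted vector lies in $E_k$ with probability tending to one. On that event the rule selects target $k$ with probability $F(F^{-1}(1/K)+\gamma g/2)$. This tends to one, because $g$ is a fixed positive multiple of $L$. ∎
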